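\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,enumitem}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\setlist[enumerate]{leftmargin=*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{asmp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathtt{Reg}}
\newcommand{\La}{L_{\mathrm{alg}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\alg}{\texttt{C-FTPL}}

\title{Conservative Contextual Bandits with an Offline Oracle:\\
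Tight First-Order Regret and the Computational Price of Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conservative contextual bandit must keep its cumulative cost below $(1+\alpha)$ times that of a baseline in every round. With an online regression oracle, this is known to be compatible with first-order regret, which scales with the square root of the best policy's cost $L^*$. We determine what becomes of these guarantees when the learner has only an \emph{offline} oracle for empirical risk minimization. Contexts are i.i.d., costs are chosen by an adaptive adversary, and realizability is not assumed. As a function of $L^*$, $\alpha$ and the horizon $T$, the optimal regret of an oracle-efficient learner turns out to be
\[
\min\big\{(L^*)^{2/5}\,T^{1/5},\ \sqrt T\big\}+T^{1/3}\alpha^{-2/3},
\]
whereas unlimited computation gives $\sqrt{L^*}+1/\alpha$. Our algorithm attains this rate and never violates the safety constraint. Our lower bound holds even for $\exp(T^{\Omega(1)})$ oracle calls. For a fixed number $K\ge3$ of actions, the two bounds have the same exponents in $T$, $L^*$, $\alpha$ and the log-size of the policy class. In particular, oracle-efficient first-order regret, recently obtained for i.i.d.\ costs, is impossible for adversarial costs, and the price of safety grows polynomially with the horizon.

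\medskip
\noindent\textbf{Keywords:} Conservative Bandits, First-Order Regret, Oracle Efficiency, Lower Bounds
\end{abstract}

\section{Introduction}

A contextual bandit algorithm is usually meant to replace a policy that is already in use, so it should not fall far behind that policy while it learns. Conservative bandits formalize this by bounding the learner's cumulative cost by $(1+\alpha)$ times the cost of a baseline at all times \citep{wu16,kazerouni}. \citet{deb} extended this framework to general function classes through a reduction to online regression. Their bounds have two attractive features. The leading term can be made \emph{first-order}, depending on the cost $L^*$ of the optimal policy in place of $T$. Moreover, safety adds a term that depends on $T$ only through the regret of the regression oracle.

An online oracle, however, is assumed to solve much of the sequential problem already. Supervised learning supplies an \emph{offline} oracle, which fits a given data set. With adversarial contexts such an oracle is not enough for efficient learning \citep{hk}. With i.i.d.\ contexts, two long-standing questions about it were recently answered positively. \citet{bh} obtained $\tilde\cO(\sqrt T)$ regret for adversarial costs fixed before play. \citet{marinov} obtained $\tilde\cO(\sqrt{L^*})$ regret for i.i.d.\ costs, solving an open problem of \citet{open}. These results suggest that, once contexts are i.i.d., an offline oracle might deliver every guarantee that is statistically possible, including first-order regret and cheap safety against adversarial costs.

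We show that it delivers neither, and we find the rates that take their place. For a complexity parameter $m$, define
\begin{equation}\label{eq:rate}
\mathfrak R(m)=\min\big\{(mL)^{2/5}T^{1/5},\ \sqrt{mT}\big\}+(m/\alpha)^{2/3}T^{1/3}.
\end{equation}
Here $L$ is an upper bound on $L^*$. With $K$ actions, $N$ policies and $d=\ln(NT)$, our contributions are as follows.
\begin{enumerate}
\item \textbf{Reduction to a perturbed leader:} We turn any stable perturbed-leader rule into a bandit algorithm that is safe with probability one (Theorem~\ref{thm:red}). With an inefficient perturbation its regret is $\cO(\sqrt{KdL}+Kd/\alpha)$, which serves as our statistical benchmark.
\item \textbf{Upper bound with an offline oracle:} We give a safe, oracle-efficient learner with regret $\tilde\cO(\mathfrak R(Kd))$ (Theorem~\ref{thm:up}). For $L\ll T^{3/4}$ and constant $\alpha$, this improves on the $\sqrt T$ rate, which to our knowledge was the best available even without a safety constraint.
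\item \textbf{Matching lower bound:} For every $\eta>0$, every safe, oracle-efficient learner has regret $\Omega(\mathfrak R(m))$ on some instance with three actions and $d\le mT^\eta$ (Theorem~\ref{thm:low}). The first term of \eqref{eq:rate} is necessary even without safety. Regret $T^{1/3}$ is necessary even if $L^*=0$ and the costs are fixed before play.
\end{enumerate}
For example, let $\alpha=T^{-1/2}$. A safe learner can have regret $\tilde\cO(\sqrt T)$, and so can an efficient one. For a learner that is both, the optimal exponent is $2/3$. Appendix~\ref{app:rel} discusses earlier work and the origins of the techniques.

\section{Problem Formulation}

\textbf{Contextual Bandits:} There are $T\ge3$ rounds, $K\ge2$ actions, a distribution $D$ on a context space $\cX$, and a class $\Pi$ of $N$ policies $\pi:\cX\to[K]$. In round $t$ the adversary picks a cost function $c_t:\cX\times[K]\to[0,1]$, possibly depending on earlier contexts and actions. A fresh context $x_t\sim D$ is then revealed. The learner plays $a_t$ and observes $c_t(a_t)$, where we abbreviate $c_t(a)=c_t(x_t,a)$. The adversary is \emph{oblivious} if all $c_t$ are fixed before play. The learner knows $T$ and a bound $d\ge\ln(NT)$. As is standard in this model \citep{bistro,slks,bh}, it can draw independent samples from $D$.

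\begin{definition}[\textbf{Regret}]
Let $\La=\sum_{t\le T}c_t(a_t)$, $L_t(\pi)=\sum_{s\le t}c_s(\pi(x_s))$ and $L^*=\min_{\pi\in\Pi}L_T(\pi)$. The regret is $\reg=\La-L^*$.
\end{definition}

\textbf{Conservative Contextual Bandits:} A baseline $\pi_b\in\Pi$ is known. Write $b_t=\pi_b(x_t)$ and $L_b=L_T(\pi_b)$. As in \citet{deb}, the baseline's costs are available to the learner. Our algorithms need $c_t(b_t)$ only after acting. Our lower bounds hold even if it is revealed beforehand.

\begin{definition}[\textbf{Performance Constraint}]
For $\alpha\in(0,1]$, a run is \emph{safe} if
\begin{equation}\label{eq:safe}
\sum_{s\le t}c_s(a_s)\le(1+\alpha)\sum_{s\le t}c_s(b_s)\qquad\text{for all }t\le T.
\end{equation}
\end{definition}

\begin{asmp}[\textbf{Offline Oracle}]\label{as:oracle}
The learner accesses $\Pi$ only through an oracle. Given a finite list of triples $(x_i,a_i,w_i)$ with $w_i\in\R$, the oracle returns a maximizer of $\sum_iw_i\one\{\pi(x_i)=a_i\}$ over $\pi\in\Pi$.
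\end{asmp}
A learner is \emph{oracle-efficient} if its number of oracle calls, samples and arithmetic operations is polynomial in $T,K,d$. A polynomial bound in expectation suffices. Indeed, switching to the baseline once that bound is exceeded by a factor $T$ preserves safety and adds at most $1$ to the expected regret.

\section{Reduction to a Perturbed Leader}\label{sec:red}

Let $W$ be a random function on $\Pi$ with $\E W(\pi)=0$ for all $\pi$. For a \emph{score} $\theta:\Pi\to\R$, define the potential and the random margin
\[
\Phi(\theta)=\E\max_\pi(\theta+W)(\pi),\qquad
\Gamma(x,a)=\max_{\pi(x)=a}(\theta+W)(\pi)-\max_{\pi(x)\ne a}(\theta+W)(\pi),
\]
with $\max\emptyset=-\infty$. Fix $\mu=2^{-J}$. For each \emph{level} $j\in\{0,\dots,J\}$, put
\[
p(x,a)=\Pr\big(\Gamma(x,a)\ge0\big),\qquad P_j(x,a)=\Pr\big(\Gamma(x,a)\ge2^j\big).
\]
We drop the arguments when they are clear. Note that $\sum_ap(x,a)\ge1$ and $\Phi(\theta)\ge\max_\pi\theta(\pi)$.

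\begin{asmp}[\textbf{Stability}]\label{as:stab}
For every score there is a function $e(x,a)\ge0$ with $\E_{x\sim D}\sum_ae(x,a)\le\bar e$ such that, for all $x,a,j$ and $\rho\in[0,1]$,
\[
\rho p<8\cdot2^{-j}\quad\Longrightarrow\quad 4\rho(p-P_j)\le4\mu+\rho\,e(x,a).
\]
\end{asmp}

Algorithm~\ref{alg} keeps a budget $Z_t$ and explores at a rate proportional to it. It explores an action only to the extent that the action would remain the leader after receiving its importance-weighted penalty.

\begin{algorithm}[t]
\caption{Conservative Follow the Perturbed Leader (\alg)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eps\in(0,1/2]$ and a sampler for $W$
\STATE \textbf{Initialize:} $\theta_0=0$, $Z_0=0$, and $\mu=2^{-J}$ the largest power of two with $\mu\le\eps/(9K)$
\FOR{$t=1,\dots,T$}
\STATE Receive $x_t$ and set $\rho_t=\min\{1,\mu Z_{t-1}\}$
\STATE Draw $\lceil\mu^{-2}\ln(4K(J+1)T^2/\mu)\rceil$ copies of $W$. Let $\hat P_j(a)+\mu$ be the fraction of them for which $\Gamma(x_t,a)\ge2^j$ at the score $\theta_{t-1}$
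\STATE Let $v_a=\max\{\rho_t\hat P_j(a):\ 0\le j\le J,\ \rho_t\hat P_j(a)\ge2^{-j}\}$, or $v_a=0$ if this set is empty
\STATE Set $w_a=(v_a-\mu)_+$ and $q_a=w_a/\max\{1-\eps,\sum_{a'}w_{a'}\}$
\STATE With probability $q_a$, \emph{explore} $a$: play $a_t=a$ and set $u_t=(1-\eps)c_t(a)/v_a$
\STATE With the remaining probability, \emph{default}: play $a_t=b_t$ and set $u_t=0$
\STATE Set $\theta_t(\pi)=\theta_{t-1}(\pi)-u_t\one\{\pi(x_t)=a_t\}$ and $Z_t=Z_{t-1}+c_t(b_t)-(1-\eps)c_t(a_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Regret Bound for C-FTPL}]\label{thm:red}
Algorithm~\ref{alg} always has $Z_t\ge0$, and it satisfies \eqref{eq:safe} if $\eps\le\alpha/2$. Under Assumption~\ref{as:stab},
\[
(1-\eps)\,\E\La\le\E L^*+\Phi(0)+T\bar e+\frac{d+\ln(1/\mu)}{\mu}+1 .
\]
\end{theorem}

\begin{remark}[\textbf{Statistical benchmark}]
Let the $W(\pi)$ be independent centered Gumbel variables of scale $8/\mu$. This is exponential weights, and it needs time linear in $N$. Here $\Phi(0)\le8d/\mu$ and $P_j\ge p\exp(-\mu2^j/8)$, so Assumption~\ref{as:stab} holds with $\bar e=0$. If $\E L^*\le L$, the choice $\eps=\min\{\alpha/2,\sqrt{Kd/L}\}$ gives $\E\reg=\cO(\sqrt{KdL}+Kd/\alpha)$. (This is trivial if $1/\mu>T$, and otherwise $\ln(1/\mu)\le d$.)
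\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
There are four steps. The lemmas are proved in Appendix~\ref{app:red}.
\begin{enumerate}
\item \textbf{Performance Constraint:} Exploring $a$ requires $\mu<v_a\le\rho_t$, and hence $Z_{t-1}>1$. A round lowers the budget by at most $1$, and a default never lowers it. So $Z_t\ge0$. This gives \eqref{eq:safe} because $1/(1-\eps)\le1+2\eps$.

\item \textbf{Exploration Weights:} Call a round \emph{accurate} if $P_j(x_t,a)-2\mu\le\hat P_j(a)\le P_j(x_t,a)$ for all $j,a$. By Hoeffding's inequality, a round is inaccurate with conditional probability at most $\mu/(2T^2)$.
\begin{lemma}\label{lem:w}
In an accurate round, for each $a$, either $\rho_tp\le8\mu$, or some level $j$ satisfies $\rho_tp<8\cdot2^{-j}$ and $w_a\ge\rho_tp-3\mu-4\rho_t(p-P_j)$.
\end{lemma}
Let $e_t=\sum_ae(x_t,a)$ at the score $\theta_{t-1}$. Since $x_t$ is independent of this score, $\E e_t\le\bar e$. In an accurate round, the lemma and Assumption~\ref{as:stab} give
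\begin{equation}\label{eq:sumw}
\textstyle\sum_aw_a\ge\rho_t-8K\mu-\rho_te_t .
\end{equation}

\item \textbf{Growth of the Budget:} For $z\ge0$, let $\Lambda(z)=\int_0^z\max\{1,\frac1{\mu(s+1)}\}\,ds$. Then $\Lambda(z)\le z+\mu^{-1}\ln(1/\mu)$. Put $\Psi_t=\Lambda(Z_t)-\Phi(\theta_t)$, and let $\E_t$ average over the choice in lines 8--9 only.
\begin{lemma}\label{lem:drift}
In an accurate round, $\E_t[\Psi_t-\Psi_{t-1}]\ge c_t(b_t)-e_t$. In every round, $\Psi_t-\Psi_{t-1}\ge c_t(b_t)-2/\mu$.
\end{lemma}
Summing over rounds gives $\E\Psi_T\ge\E L_b-\Phi(0)-T\bar e-1$.

\item \textbf{Bounding the Final Regret:} The penalties do not overstate the costs by much.
\begin{lemma}\label{lem:ix}
For each $\pi$, the process $\exp\big(\mu(-\theta_t(\pi)-L_t(\pi))\big)$ is a supermartingale.
\end{lemma}
By Jensen's inequality, $\E\max_\pi(-\theta_T(\pi)-L_T(\pi))\le d/\mu$. Therefore $-\E\Phi(\theta_T)\le\E L^*+d/\mu$. As $Z_T=L_b-(1-\eps)\La$, we get
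\[
\E\Psi_T\le\E L_b-(1-\eps)\E\La+\E L^*+\big(d+\ln(1/\mu)\big)/\mu .
\]
Comparing with Step~3 proves the theorem.\qedhere
\end{enumerate}
\end{proof}

\section{First Order Regret Bound with an Offline Oracle}\label{sec:up}

We now choose a perturbation that the oracle can handle. Take bounded \emph{intensities} $\lambda_j(x,a)\ge0$. For each level $j$ and action $a$, draw an independent Poisson process of contexts with intensity measure $\lambda_j(x,a)D(dx)$. Give each point an independent uniform sign $\sigma$, and set
\begin{equation}\label{eq:W}
W(\pi)=\sum_{\text{points }(j,x,a,\sigma)}\sigma\,2^j\,\one\{\pi(x)=a\}.
\end{equation}
One oracle call computes $V(s)=\max_\pi[(\theta_t+W)(\pi)+s\one\{\pi(x)=a\}]$. For $s>0$, we have $\Gamma\ge s$ if and only if $V(-s)=V(0)-s$, and $\Gamma\le-s$ if and only if $V(s)=V(0)$. So margins can be tested efficiently.

\begin{theorem}[\textbf{Oracle-Efficient Upper Bound}]\label{thm:up}
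Suppose Assumption~\ref{as:oracle} holds and $\E L^*\le L$ for a known $L$. There is an oracle-efficient learner that satisfies \eqref{eq:safe} with probability one and has
\[
\E\reg=\cO\Big(\min\big\{(KdL)^{2/5}T^{1/5},\ \sqrt{KdT}\ln T\big\}+(Kd/\alpha)^{2/3}T^{1/3}\Big).
\]
\end{theorem}

\begin{proof}
We give one learner for each entry of the minimum and use the better one. The lemmas are proved in Appendix~\ref{app:up}.
\begin{enumerate}
\item \textbf{Small Margins are Rare:} Let $G_j(x,a)=\Pr(|\Gamma(x,a)|<2^j)$ and $\Delta_j=G_j^2/(G_j+P_j)$, with $0/0=0$.
\begin{lemma}\label{lem:info}
For every score and all intensities, $\E_{x\sim D}\sum_{a,j}\lambda_j(x,a)\Delta_j(x,a)\le8\ln N$.
\end{lemma}

\item \textbf{Fixed Intensities:} The bound above gives stability on average over contexts.
\begin{lemma}\label{lem:fixed}
Let $\kappa\ge d$ and $\lambda_j\equiv\kappa2^{J-j}$. Then Assumption~\ref{as:stab} holds with $\bar e=64d/\kappa$, and $\Phi(0)\le3\sqrt{\kappa d}/\mu$.
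\end{lemma}
If $T\mu\ge d$, take $\kappa=d^{1/3}(T\mu)^{2/3}$. Algorithm~\ref{alg} is then oracle-efficient, and Theorem~\ref{thm:red} gives
\begin{equation}\label{eq:approx}
(1-\eps)\E\La\le\E L^*+70\,(d/\mu)^{2/3}T^{1/3},\qquad\text{where }1/\mu\le18K/\eps .
\end{equation}
If $T\mu<d$, we always play the baseline, and \eqref{eq:approx} is trivial. In both cases $\E\reg\le2\eps L+\cO((Kd/\eps)^{2/3}T^{1/3})$. The choice $\eps=\min\{\alpha/2,(K^2d^2T/L^3)^{1/5}\}$ yields the first entry of the minimum.

\item \textbf{Growing Intensities:} For large $L$ we need an unconstrained learner with a high-probability guarantee against adaptive costs. We obtain one by adapting the noise to the score, an idea of \citet{bh}.
\begin{lemma}\label{lem:sqrt}
There are an oracle-efficient learner and $R=\cO(\sqrt{KdT}\ln T)$ such that, with probability $1-\cO(1/T)$, we have $\sum_{s\le t}c_s(a_s)\le L_t(\pi)+R$ for all $t\le T$ and $\pi\in\Pi$.
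\end{lemma}

\item \textbf{Combining the Two Learners:} Run the learner of Step~2 with $\eps=\alpha/4$ until its cumulative cost $C$ reaches $2(R+1)/\alpha$, or the horizon ends. Apply \eqref{eq:approx} to the adversary that sets all later costs to zero. It shows that this phase has expected regret at most
\[
\eps\,\E C+\cO\big((Kd/\alpha)^{2/3}T^{1/3}\big)=\cO\big(R+(Kd/\alpha)^{2/3}T^{1/3}\big).
\]
If the threshold is reached, then $Z_t\ge0$ implies that \eqref{eq:safe} has slack at least $[(1+\alpha)(1-\alpha/4)-1]C\ge\alpha C/2\ge R+1$. Now start the learner of Lemma~\ref{lem:sqrt}. Switch permanently to the baseline if its cost in this second phase ever exceeds the baseline's by more than $R$. The slack guarantees safety. Since $\pi_b\in\Pi$, the switch has probability $\cO(1/T)$, so the second phase has expected regret $R+\cO(1)$. The total regret is at most the sum over the two phases.\qedhere
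\end{enumerate}
\end{proof}

\section{Matching Lower Bounds}\label{sec:low}

The learner may now use unlimited computation, and only its oracle calls are counted. It knows $D$, which is uniform on a finite set. The oracle returns the full table of a policy and breaks ties in a fixed order.

\begin{theorem}[\textbf{Oracle Lower Bound}]\label{thm:low}
For every $\eta>0$ there are $\beta,c_\eta>0$ such that the following holds for all sufficiently large $T$, all $L\ge0$, all $\alpha\in(0,1]$ and all integers $1\le m\le c_\eta\alpha T$. Consider a learner for instances with $K=3$ and $\ln(NT)\le d=mT^\eta$ that makes at most $\exp(T^\beta)$ oracle calls.
\begin{enumerate}[label=(\alph*)]
\item On some instance with an oblivious adversary, $L^*=0$ and $\E\reg\ge c_\eta\,m^{2/3}T^{1/3}$.
\item On some instance, $L^*\le L$ always and $\E\reg\ge c_\eta\min\{(mL)^{2/5}T^{1/5},\sqrt{mT}\}$.
\item If the learner satisfies \eqref{eq:safe} with probability at least $0.99$ on every instance, then on some instance $L^*=0$ and $\E\reg\ge c_\eta(m/\alpha)^{2/3}T^{1/3}$.
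\end{enumerate}
\end{theorem}

\begin{remark}[\textbf{Tightness}]
For $K=3$, the bounds of Theorems~\ref{thm:up} and~\ref{thm:low} differ by a factor $\cO(T^{2\eta/3}\ln T)$, and $\eta$ is arbitrary. Duplicating an action extends this to any fixed $K\ge3$. Taking $m=1$ shows that no power of $T$ can be saved, even at the expense of an arbitrary polynomial in $d$. In particular, part (a) excludes every bound of the form $\mathrm{poly}(L^*,K,\ln N,\ln T)$.
\end{remark}

\begin{remark}[\textbf{Idea of the construction}]
Good policies are hidden behind decoys, which win every query that lacks knowledge of the future. Combining decoys from $B$ blocks increases the value of a query by a factor of about $\sqrt B$. Hiding each block in one of $B$ positions cancels this factor. A small set of decoys can therefore cover a much larger product, and the step can be iterated. To make bandit feedback expensive, we hide many good policies at once.
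\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We construct a random instance and prove the bounds on average, so that some realization attains them. The notation is independent of Sections~\ref{sec:red} and~\ref{sec:up}. The lemmas are proved in Appendix~\ref{app:low}. Set
\[
H=\lceil1/\eta\rceil,\qquad\beta=\frac{\eta}{6H+3},\qquad\ell=\lceil2T^\beta\rceil,\qquad k_h=(5\ell)^{2h}.
\]
Call $n$ \emph{admissible} if $n=B^H$ for a power of two $B\ge2$. Consecutive admissible values differ by the factor $2^H$. Fix an admissible $n$ and an integer $r\ge1$ with $rmn^3\le T$. They are chosen in Steps~4--6, and a small $c_\eta$ ensures that those choices exist.

\begin{enumerate}
\item \textbf{Contexts and Targets:} Let $X=[B]^H\times\Z_B^H$. The first coordinate of a context is its \emph{stage}, and the $n$ stages are ordered lexicographically. A \emph{block} of height $h\in\{0,\dots,H\}$ is a pair of words $V=(u,z)\in[B]^{H-h}\times\Z_B^{H-h}$. We identify it with the $B^{2h}$ contexts whose coordinates extend $u$ and $z$. Draw the following independently and uniformly:
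\begin{itemize}
\item a shift $s(u)\in\Z_B$ for each word $u$ over $[B]$ of length $1,\dots,H$;
\item backgrounds $f_1,\dots,f_H\in\{\pm1\}^X$ and labels $y\in\{\pm1\}^X$;
\item a mask $\xi_V\in\{\pm1\}^V$ for each block $V\ne X$. We set $\xi_X\equiv1$.
\end{itemize}
For $g\in\Z_B^H$, the \emph{$g$-children} of a block $V=(u,z)$ of height $h\ge1$ are
\[
V_i=(ui,\,zz_i),\qquad z_i=s(ui)+g_{H-h+1},\qquad i\in[B],
\]
where juxtaposition appends a letter. Put $V^\circ=V\setminus\bigcup_iV_i$. Repeatedly passing to $g$-children from $X$ gives the \emph{$g$-tree}. It has one leaf in each stage, and different $g$ have disjoint sets of leaves. The \emph{target} $\pi_g\in\{\pm1\}^X$ equals $y$ on these leaves. It equals $f_h$ on $V^\circ$ for each block $V$ of height $h\ge1$ in the $g$-tree.

\item \textbf{Decoys and the Policy Class:} For a block $V$ of height $h$ and $w\in\R^V$, define
\[
\|w\|_{(h)}=\min_{w=w'+w''}\|w'\|_1+\sqrt{k_h}\,\|w''\|_2 .
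\]
For a set $\mathcal S$ of sign vectors, write $\val_w(\mathcal S)=\max_{\pi\in\mathcal S}\langle w,\pi\rangle$, with $w$ restricted to their domain.
\begin{lemma}\label{lem:had}
Each block $V$ of height $h$ has a nonrandom set $\cH_V\subseteq\{\pm1\}^V$ with $\ln|\cH_V|\le2\ell k_h$ and $\val_w(\cH_V)\ge\|w\|_{(h)}$ for all $w\in\R^V$.
\end{lemma}
The \emph{decoys} $\cZ_V$ are the members of $\cH_V$ multiplied coordinatewise by $\xi_V$. They satisfy the same inequality, since the norm ignores signs. On the $g$-tree, define $\cC_V=\cZ_V=\{\pm1\}$ at the leaves, and otherwise
\begin{equation}\label{eq:class}
\cC_V=\cZ_V\ \cup\ \bigcup_{i=1}^B\Big(\{f_h|_{V^\circ}\}\times\prod_{j<i}\{\pi_g|_{V_j}\}\times\cC_{V_i}\times\prod_{j>i}\cZ_{V_j}\Big).
\end{equation}
Induction with $i=B$ shows that $\pi_g|_V\in\cC_V$. Let $\cC$ be the union of the root classes $\cC_X$ over all $n$ values of $g$.

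Take $m$ independent copies of this construction on disjoint context sets, and let $D$ be uniform on all $mn^2$ contexts. The actions are $-1,0,+1$. The class $\Pi$ consists of the product of the $m$ classes $\cC$, together with the baseline $\pi_b\equiv0$. With $\zeta=2\ell k_H$, equation \eqref{eq:class} gives $|\cC_V|\le(B+1)e^{B\zeta}\max_i|\cC_{V_i}|$. Hence $\ln N=\cO(mHB\zeta)$. Since $B\le T^{\eta/3}$ and $\zeta=\cO_\eta(T^{\eta/3})$, we have $\ln(NT)\le mT^\eta$ for large $T$.

\item \textbf{The Oracle Hides the Future:} Play the stages in order, each for $rmn^2$ rounds and in all copies simultaneously. Any remaining rounds have zero costs. The number of appearances of a context during its stage is binomial with integer mean $r$. It is therefore at least $r$ with probability at least $1/2$.
\begin{lemma}\label{lem:sim}
Suppose the costs in each stage are determined by the earlier contexts and actions and by the leaves, backgrounds and labels of that stage. There is an \emph{ideal} oracle whose answers in a stage do not use the labels of that stage or later stages, such that the real and ideal runs coincide with probability at least $1-T^{-2}$.
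\end{lemma}
We work with the ideal run, which changes the expected regret by at most $2/T$. Below, all costs not specified are zero.

\item \textbf{Proof of (a):} Fix one $g$ and take $r=1$. At a leaf $x$ of a $g$-tree, during its stage, action $a$ costs $\one\{a\ne y(x)\}$. These costs are oblivious. Using the target $\pi_g$ in every copy gives $L^*=0$. When $x$ first appears in its stage, the learner's view is independent of $y(x)$, so it pays at least $1/2$ in expectation. Hence $\E\reg\ge mn/4$. Take the largest admissible $n$ with $mn^3\le T$.

\item \textbf{Proof of (b):} Fix $A\le n$ values of $g$ and take $r=2A$. Their trees have $mnA$ leaves in total. Call such a leaf $x$ \emph{eligible} if $f_1(x)=\dots=f_H(x)=+1$. An eligible leaf is \emph{active} from the start of its stage, with costs
\[
c_t(x,0)=c_t(x,+1)=\tfrac14,\qquad c_t(x,-1)=\one\{y(x)=+1\}.
\]
Playing $-1$ at an active leaf is a \emph{probe}. A leaf stops being active after its first probe, after $r$ appearances, or at the end of its stage, whichever comes first. Thus $L^*\le L_b\le mnA^2$.

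Let $I_x$ indicate a probe at $x$, and let $M_x$ count the appearances of $x$ while active. Nothing the learner sees depends on $y(x)$ until it has probed $x$ or the stage has ended. So $(I_x,M_x)$ is independent of $y(x)$, and
\[
\E[\La-L_b]=\tfrac14\,\E\textstyle\sum_xI_x .
\]
The target $\pi_g$ plays $+1$ on the eligible leaves of all other trees. Using it in every copy therefore saves exactly $\frac14\sum M_x\one\{y(x)=-1\}$ over the baseline, where the sum is over its own leaves. Averaging over the $A$ targets gives $\E[L_b-L^*]\ge\frac1{8A}\E\sum_xM_x$. Consequently
\[
\E\reg\ge\tfrac14\,\E\sum_x\big(I_x+M_x/r\big)\ge2^{-H-3}mnA,
\]
because the summand is at least $1$ whenever $x$ is eligible and appears at least $r$ times in its stage.

It remains to choose $n$ and $A$. Put $T'=T/m$ and $L'=\min\{L/m,T'^{3/4}\}$. If $L'<T'^{1/3}$, then (b) follows from (a). Otherwise let
\[
n_*=(T'^2/L')^{1/5},\qquad A_*=(L'^3/T')^{1/5}.
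\]
These satisfy $1\le A_*\le n_*$, $A_*n_*^3=T'$ and $n_*A_*^2=L'$. Take the largest admissible $n\le n_*/2$ and $A=\min\{n,\lfloor A_*\rfloor\}$. Then $rmn^3\le T$ and $L^*\le L$. The regret is at least a constant times
\[
mn_*A_*=mL'^{2/5}T'^{1/5}=\min\{(mL)^{2/5}T^{1/5},\sqrt{mT}\}.
\]

\item \textbf{Proof of (c):} For $\alpha>1/16$, use (a). Otherwise take $r=\lceil1/(16\alpha)\rceil\le1/(8\alpha)$ and fix one $g$. Each of its $mn$ leaves is active from the start of its stage, with costs
\[
c_t(x,0)=\tfrac14,\qquad c_t(x,a)=\one\{a\ne y(x)\}\quad\text{for }a=\pm1 .
\]
Now either action $\pm1$ counts as a probe, and leaves stop being active as in Step~5. We have $L^*=0$ and $L_b\le rmn/4$.

Let $I$ be the number of probes. The occurrence and the action of a probe at $x$ are independent of $y(x)$, so $\E[\La-L_b]=\E I/4$. The ideal run is safe with probability at least $0.98$, and $\La-L_b\le mn$ always. Hence
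\[
\tfrac14\E I\le\tfrac14\alpha rmn+0.02\,mn,\qquad\text{so that}\qquad\E I\le mn/4 .
\]
In expectation, at least $mn/2-mn/4$ leaves thus appear $r$ times without being probed. Each costs the learner $r/4$, so $\E\reg\ge rmn/16$. Take the largest admissible $n$ with $rmn^3\le T$.\qedhere
\end{enumerate}
\end{proof}

\section{Conclusion}

We determined the exponents of the optimal regret for conservative contextual bandits with an offline oracle, i.i.d.\ contexts and adaptive costs. A small optimal cost helps an efficient learner only below $L^*=T^{3/4}$, and it never brings the regret below $T^{1/3}$. Safety costs $T^{1/3}\alpha^{-2/3}$, against $1/\alpha$ with unlimited computation.

Several questions remain. We have not shown that the dependence on $K$ is optimal, and our upper bound needs samples from $D$. Parts (b) and (c) of Theorem~\ref{thm:low} use adaptive costs. For oblivious costs, our bounds match when $L^*\le T^{1/3}$ and $\alpha$ is constant, but the full trade-off is open. Finally, the baseline has zero cost in most rounds of our hard instances, so they do not settle the price of safety under a constant per-round cost floor.

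\appendix
\section{Related Works}\label{app:rel}

\textbf{Conservative Bandits.} The constraint and the notion of a budget are due to \citet{wu16}, and the linear contextual case to \citet{kazerouni}. \citet{deb} allow adversarial contexts, and assume realizability, an online oracle and a positive floor on the baseline's costs. We drop these three assumptions and take the contexts to be i.i.d., so neither model contains the other. Giving a learner more weight as it gains on a benchmark is familiar from the full-information setting \citep{sani}.

\textbf{First-Order Regret.} Following the question of \citet{open}, first-order bounds were obtained inefficiently by \citet{myga}, with online regression by \citet{fk}, and with an offline oracle for i.i.d.\ data by \citet{marinov}. Suppressing unlikely actions, as in line~7 of Algorithm~\ref{alg}, goes back to \citet{green} and is also central to \citet{myga} and \citet{marinov}. Lemma~\ref{lem:ix} is the implicit-exploration argument of \citet{neu}. The quantity $\Delta_j$ resembles the triangular discrimination of \citet{fk}.

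\textbf{Offline Oracles with Adversarial Costs.} The worst-case rate fell from $T^{3/4}$ \citep{bistro} to $T^{2/3}$ \citep{slks}, and then to $\sqrt T$ for oblivious costs \citep{bh}. Perturbed leaders come from \citet{kv}, and Poisson perturbations from \citet{hhsy}. The closest work to our upper bound is \citet{bh}. Like them, we charge costs to the decrease of an expected maximum. Lemma~\ref{lem:info} is an analogue of their information bound. Lemma~\ref{lem:sqrt} is a variant of their main theorem, and borrows their ideas of adapting the noise and of replaying stored draws.

\textbf{Oracle Lower Bounds.} \citet{hk} prove hardness for fully adversarial data. \citet{hhsy} treat smoothed data for learners with small running time, and \citet{ahr} trade mistakes against oracle calls. The closest work to our lower bound is \citet{wu26}, who shows that polynomially many weighted ERM calls cannot reproduce the mistake bound of halving on a known sequence of instances. Theorem~\ref{thm:low}(a) rests on an obstruction of the same kind. Our proof is self-contained, and its purpose is to obtain tight rates under i.i.d.\ contexts, bandit feedback and safety. The norm $\|\cdot\|_{(h)}$ is the one that governs Rademacher sums \citep{ms}. The costly probes of part (b) are in the spirit of apple tasting \citep{apple}.

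\section{Proof of the Regret Bound for \alg}\label{app:red}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
Suppose $y:=\rho_tp>8\mu$. As $y\le1$, there is a level $j$ with $y/8<2^{-j}\le y/4$. Put $h=\rho_t(p-P_j)\ge0$. If $h>y/4$, the claim follows from $w_a\ge0$. Otherwise accuracy gives $\rho_t\hat P_j(a)\ge y-h-2\mu\ge y/2\ge2^{-j}$. So level $j$ qualifies in line~6, and $w_a\ge y-h-3\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Subtracting $u\one\{\pi(x)=a\}$ from the score lowers the perturbed maximum by $\min\{u,\Gamma(x,a)_+\}$. For $0\le u\le2^j$, it therefore lowers $\Phi$ by at least $uP_j(x,a)$. Suppose an accurate round explores $a$, and let $j$ attain the maximum in line~6. Then $u_t\le1/v_a\le2^j$ and $P_j\ge v_a/\rho_t$, so
\begin{equation}\label{eq:drop}
\Phi(\theta_{t-1})-\Phi(\theta_t)\ge(1-\eps)\,c_t(a_t)/\rho_t .
\end{equation}
Let $\bar\rho=\min\{1,\mu(Z_{t-1}+2)\}$, so that $\rho_t\le\bar\rho\le\rho_t+2\mu$. On $[0,\infty)\cap[Z_{t-1}-1,Z_{t-1}+1]$ we have $1/\bar\rho\le\Lambda'\le1/\rho_t$. When the algorithm explores, $\Lambda$ thus increases by at least $c_t(b_t)/\bar\rho-(1-\eps)c_t(a_t)/\rho_t$. By \eqref{eq:drop}, $\Psi$ increases by at least $c_t(b_t)/\bar\rho$. When it defaults, $\Psi$ increases by at least $\eps c_t(b_t)/\bar\rho$. Hence
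\[
\E_t[\Psi_t-\Psi_{t-1}]\ge\frac{\eps+(1-\eps)\sum_aq_a}{\bar\rho}\,c_t(b_t)=\frac{\min\{1,\eps+\sum_aw_a\}}{\bar\rho}\,c_t(b_t).
\]
Since $\eps\ge9K\mu\ge(8K+2)\mu$, inequality \eqref{eq:sumw} gives $\eps+\sum_aw_a\ge\rho_t+2\mu-\rho_te_t\ge\bar\rho(1-e_t)$. So the last display is at least $(1-e_t)c_t(b_t)\ge c_t(b_t)-e_t$.

In any round, $\Phi$ does not increase and $\Lambda'\le1/\mu$. Thus $\Psi_t-\Psi_{t-1}\ge-1/\mu\ge c_t(b_t)-2/\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ix}]
Let $a=\pi(x_t)$ and $c=c_t(a)$. If $q_a=0$, then $\pi$ receives no penalty. Otherwise $q_a\le(v_a-\mu)/(1-\eps)$, so $q_a+\mu\le v_a/(1-\eps)$. The penalty $u$ for exploring $a$ is therefore at most $c/(q_a+\mu)$. The inequality $e^s-1\le s/(1-s)$ on $[0,1)$ gives $e^{\mu u}-1\le\mu c/q_a$. Hence $\E_t\exp(\mu u_t\one\{a_t=a\})\le1+\mu c\le e^{\mu c}$.
\end{proof}

\section{Proof of the Oracle-Efficient Upper Bound}\label{app:up}

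\begin{proof}[Proof of Lemma~\ref{lem:info}]
We use the Mecke equation \citep[Theorem~4.1]{lp}. For a Poisson process $\omega$ with finite intensity measure $\nu$ and a bounded function $F$, it states that $\E\sum_{\chi\in\omega}F(\chi,\omega)=\int\E F(\chi,\omega+\delta_\chi)\,\nu(d\chi)$.

Let $f_j=G_j/(2(G_j+P_j))\in[0,\frac12]$, a nonrandom function of $(x,a)$, and define
\[
Y(\pi)=\sum_{\text{points }(j,x,a,\sigma)}\big(\sigma f_j(x,a)-\tfrac12f_j(x,a)^2\big)\one\{\pi(x)=a\}.
\]
Since $\cosh f\le e^{f^2/2}$, averaging over the signs gives $\E e^{Y(\pi)}\le1$ for each $\pi$. Let $\hat\pi$ maximize $\theta+W$, with ties broken in a fixed order. Then $\E Y(\hat\pi)\le\E\max_\pi Y(\pi)\le\ln N$.

Now compute $\E Y(\hat\pi)$ by the Mecke equation. After the point $(j,x,a,+1)$ is inserted, $\hat\pi(x)=a$ whenever $\Gamma(x,a)>-2^j$, which has probability $G_j+P_j$. After $(j,x,a,-1)$ is inserted, $\hat\pi(x)=a$ requires $\Gamma(x,a)\ge2^j$, which has probability $P_j$. So the coefficient of $\lambda_j(x,a)$ is at least
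\[
\tfrac12\Big[(f_j-\tfrac12f_j^2)(G_j+P_j)-(f_j+\tfrac12f_j^2)P_j\Big]\ge\tfrac12\Big[f_jG_j-f_j^2(G_j+P_j)\Big]=\frac{\Delta_j}8 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
We have $0\le p-P_j\le G_j$, and $s\mapsto s^2/(s+P_j)$ is nondecreasing. Hence $(p-P_j)^2\le p\Delta_j$. If $\rho p<8\cdot2^{-j}$, the AM--GM inequality gives
\[
4\rho(p-P_j)\le4\mu+\frac{\rho^2p\Delta_j}{\mu}\le4\mu+\rho\,\frac{8\lambda_j\Delta_j}{\kappa}.
\]
Take $e=(8/\kappa)\sum_j\lambda_j\Delta_j$ and apply Lemma~\ref{lem:info}.

For the second claim, let $s=\mu\sqrt{d/\kappa}\le2^{-J}$. For each $\pi$,
\[
\ln\E e^{sW(\pi)}=\sum_j\lambda_j\big(\cosh(s2^j)-1\big)\le s^2\sum_j\lambda_j4^j\le2\kappa s^2/\mu^2=2d .
\]
Therefore $\Phi(0)\le(\ln N+2d)/s\le3\sqrt{\kappa d}/\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sqrt}]
We may assume $Kd\le T$. Let $\mu=2^{-J}$ be the largest power of two not exceeding $\sqrt{d/(KT)}$, and put
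\[
\gamma=\frac{\sqrt{dT/K}}{\ln T},\qquad\delta=\frac{\mu}{K(J+1)},\qquad\bar k=\Big\lceil\frac\gamma{\mu\delta}\Big\rceil,\qquad I=\Big\lceil\frac{2\bar k(J+1)}\mu\Big\rceil .
\]
Run Algorithm~\ref{alg} with this $\mu$, with $\eps=0$ and with $\rho_t\equiv1$. The proofs of Lemmas~\ref{lem:w} and~\ref{lem:ix} and of \eqref{eq:drop} are unchanged. Use the perturbation \eqref{eq:W}, starting from $\lambda_j\equiv\delta$. Before each context arrives, perform a number of \emph{refinements} drawn uniformly from $\{0,\dots,I-1\}$.

A refinement draws $\cO(\mu^{-2}\ln T)$ copies of the current $W$ and stores them with the current score. They define an empirical frequency $\hat G_j(x,a)$ for every triple $(j,x,a)$. We take enough copies that, for each fixed triple, $|\hat G_j-G_j|\le\mu$ fails with probability at most $1/(2T^2I)$. The refinement adds $\delta$ to $\lambda_j(x,a)$ wherever
\[
2^j\lambda_j(x,a)\big(\hat G_j(x,a)+2\mu\big)\le\gamma .
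\]
Each triple is incremented at most $\bar k$ times. We evaluate $\lambda_j$ at a given point by replaying the stored tests there, and we sample $W$ by thinning a process of constant intensity $(\bar k+1)\delta$. This takes expected polynomial time.

\emph{Growth of the potential.} Initially $\Phi\le\delta K2^{J+1}\le2$. A refinement superposes an independent Poisson process with intensity measure $\nu$ of total mass $|\nu|\le\mu$. Insert its points one at a time. Averaged over its sign, a point $(j,x,a)$ raises the maximum by $\frac12(2^j-|\Gamma(x,a)|)_+$. In expectation this is at most $2^jG_j$ for the first point and at most $2^j$ for later ones. A first point exists with probability at most $|\nu|$, and the expected number of later points is at most $|\nu|^2$. So $\Phi$ grows by at most $\int2^j(G_j+\mu)\,d\nu$.

At the $k$-th increment of a triple we have $\lambda_j=k\delta$. If its estimate is within $\mu$, then $\delta\,2^j(G_j+\mu)\le\gamma/k$. Over the whole run, such increments contribute at most $K(J+1)\gamma(1+\ln\bar k)$. The other increments contribute $\cO(1/T)$ in expectation, as there are at most $TI$ refinements. By Markov's inequality, the total growth is $\cO(K\gamma\ln^2T)$ with probability $1-\cO(1/T)$.

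\emph{Cost of exploring.} With probability $1-\cO(1/T)$, all rounds are accurate and $-\theta_t(\pi)\le L_t(\pi)+d/\mu$ for all $t$ and $\pi$. The latter follows from Lemma~\ref{lem:ix}, Ville's inequality and a union bound. By \eqref{eq:drop}, each exploring round lowers $\Phi$ by at least its cost. Since $\Phi\ge\theta_t(\pi)$, the exploring rounds up to time $t$ cost at most $L_t(\pi)+d/\mu+2+\cO(K\gamma\ln^2T)$.

\emph{Number of defaults.} Call a triple \emph{deficient} if $2^j\lambda_j(G_j+3\mu)\le\gamma$. A refinement increments a deficient triple with probability at least $1/2$. Among $I$ consecutive refinements, a fixed triple is therefore deficient at the start of at most $2\bar k$ in expectation. So, given the past, some triple $(j,x_t,a)$ is deficient in round $t$ with probability at most $K(J+1)\cdot2\bar k/I\le K\mu$.

Consider a triple that is not deficient and has $0<p<8\cdot2^{-j}$. If $G_j\ge\mu$, then $\lambda_jG_j\ge\gamma2^{-j}/4\ge\gamma p/32$. Also $G_j/(G_j+P_j)\ge(p-P_j)/p$. If $G_j<\mu$, then $p-P_j<\mu$. In both cases,
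\[
p-P_j\le\mu+32\lambda_j\Delta_j/\gamma .
\]
In an accurate round with no deficient triple at $x_t$, Lemma~\ref{lem:w} now gives
\[
\textstyle\sum_aw_a\ge1-8K\mu-(128/\gamma)\sum_{a,j}\lambda_j\Delta_j(x_t,a).
\]
The intensities are chosen before $x_t$. By Lemma~\ref{lem:info}, a round thus defaults with conditional probability $\cO(K\mu+d/\gamma)$. By Azuma's inequality, there are $\cO(TK\mu+Td/\gamma+\sqrt{T\ln T})$ defaults with probability at least $1-1/T$. Each costs at most $1$, and every error term above is $\cO(\sqrt{KdT}\ln T)$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:low}

\begin{proof}[Proof of Lemma~\ref{lem:had}]
Order $V$ and take a Hadamard matrix of order $|V|$, which is a power of two. Let $\cH_V$ contain every vector obtained by cutting $V$ into at most $2k_h$ intervals and copying, on each interval, the corresponding entries of some row or of its negative. Then $|\cH_V|\le(2|V|^2)^{2k_h}\le e^{2\ell k_h}$ for large $T$.

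A vector $\phi$ with $\|\phi\|_2\le1$ is a linear combination of the rows whose coefficients have $\ell_2$ norm at most $|V|^{-1/2}$, and hence $\ell_1$ norm at most $1$. So $\phi$ lies in the convex hull of the signed rows.

Now let $\|\phi\|_\infty\le1$ and $\|\phi\|_2^2\le k_h$. Cut $V$ greedily into maximal intervals on which $\phi$ has norm at most $1$. Any two consecutive intervals carry squared norm above $1$, so there are at most $2k_h$ intervals. Applying the previous paragraph independently on each interval puts $\phi$ in the convex hull of $\cH_V$. This hull therefore contains the intersection of the unit cube with the Euclidean ball of radius $\sqrt{k_h}$. The support function of that intersection is the infimal convolution $\|\cdot\|_{(h)}$ of the two support functions.
\end{proof}

For a word $u$ over $[B]$ of length $H-h$ with $h\ge1$, define its \emph{secret} to consist of the shifts $s(ui)$ for $i\in[B]$, the masks of all blocks with first word $ui$ for $i\in[B]$, and the values of $f_h$ on all stages that extend $u$. The secrets of different words and the labels $y$ are mutually independent.

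\begin{lemma}\label{lem:dom}
Fix $g$, a block $V=(u,z)$ of height $h\ge1$, and $w\in\R^V$. With probability at least $1-(B+2)e^{-\ell}$ over the secret of $u$,
\begin{equation}\label{eq:dom}
\sum_{x\in V^\circ}w_xf_h(x)+\sum_{i=1}^B\val_w(\cZ_{V_i})\le\|w\|_{(h)} .
\end{equation}
\end{lemma}

\begin{proof}
Take an optimal decomposition $w=w'+w''$. The left side is subadditive in $w$, and $w'$ contributes at most $\|w'\|_1$. By homogeneity, it suffices to bound the left side by $\sqrt{k_h}$ when $\|w\|_2=1$.

Let $r_i$ be the norm of $w$ on the contexts of $V$ whose stage extends $ui$, so that $\sum_ir_i^2=1$. The child $V_i$ is uniform among the $B$ blocks that partition these contexts, independently over $i$. Hence $\|w|_{V_i}\|_2\in[0,r_i]$ has mean at most $r_i/\sqrt B$, and these means sum to at most $1$. By Hoeffding's inequality, except with probability $e^{-\ell}$,
\[
\textstyle\sum_i\|w|_{V_i}\|_2\le1+\sqrt{\ell/2}\le\sqrt{2\ell}.
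\]
Condition on the shifts. The first sum in \eqref{eq:dom} is at most $\sqrt{2\ell}$, except with probability $e^{-\ell}$. Each masked member of $\cH_{V_i}$ is a uniform sign vector. A union bound over at most $e^{2\ell k_{h-1}}$ members gives $\val_w(\cZ_{V_i})\le\sqrt{6\ell k_{h-1}}\,\|w|_{V_i}\|_2$, except with probability $e^{-\ell}$ for each $i$. The total is at most $\sqrt{2\ell}+\sqrt{12}\,\ell\sqrt{k_{h-1}}\le5\ell\sqrt{k_{h-1}}=\sqrt{k_h}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
On sign-valued policies, a query is a constant plus $\langle w,\pi\rangle$. Let the real oracle break ties among them lexicographically, and prefer the baseline when it ties with the best of them. After a small perturbation of $w$ that depends only on the query, all sign vectors have distinct values, ordered in agreement with this rule. It is thus enough to reproduce $\val_w(\cC)$ for the perturbed $w$ in each copy.

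\emph{The ideal oracle.} At stage $\tau$, call a word $u$, and every block $(u,z)$, \emph{closed} if all stages extending $u$ come after $\tau$. For each $g$, define a subclass $\cC^\tau_V\subseteq\cC_V$ along the path of the $g$-tree that leads to its leaf in stage $\tau$. At the leaf, $\cC_V^\tau=\{\pm1\}$. Otherwise, let $V_i$ be the child on the path. Obtain $\cC^\tau_V$ from \eqref{eq:class} by deleting the products with index greater than $i$, and replacing $\cC_{V_i}$ by $\cC^\tau_{V_i}$ in the $i$-th product.

During stage $\tau$, the ideal oracle uses these subclasses in place of the root classes. They depend only on the secrets of words that are not closed, and on labels from stages before $\tau$. After the last stage, the ideal oracle is the real one.

\emph{When the oracles agree.} Suppose \eqref{eq:dom} holds for $w$, for all $g$ and all closed blocks of positive height. We first show by induction that $\val_w(\cC_V)=\val_w(\cZ_V)$ for every closed block $V$ of a $g$-tree. This holds at leaves. The children of $V$ are closed and $\pi_g|_{V_j}\in\cC_{V_j}$. So every product in \eqref{eq:class} has value at most the left side of \eqref{eq:dom}. By Lemma~\ref{lem:had}, that is at most $\val_w(\cZ_V)$.

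Next, let $V$ be on the path to stage $\tau$, with child $V_i$ on the path. Compare a product of index greater than $i$ with the $i$-th product. They agree on $V^\circ$ and on $V_j$ for $j<i$. On $V_i$, the former uses $\pi_g|_{V_i}\in\cC_{V_i}$. On each closed child $V_j$ with $j>i$, its value is at most $\val_w(\cC_{V_j})=\val_w(\cZ_{V_j})$. So no deleted product beats the $i$-th product. Induction along the path gives $\val_w(\cC_X)=\val_w(\cC^\tau_X)$ for every $g$, and the two oracles agree.

\emph{Coupling.} In the ideal run, the answers and costs up to the end of stage $\tau$ do not use the secrets of words closed at $\tau$. Each query made in that stage is therefore independent of those secrets, and Lemma~\ref{lem:dom} applies to it. There are at most $mn^3\le T$ choices of a copy, a value of $g$ and a block of positive height. Thus the real oracle would answer some query of the ideal run differently with probability at most
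\[
\exp(T^\beta)\cdot T\,(B+2)\,e^{-\ell}\le T^{-2}
\]
for large $T$. Outside this event, the two runs coincide when they share the instance, the contexts and the learner's random bits.
\end{proof}

\end{document}
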